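# Pathwise O(1/K) rates for stochastic preconditioned Douglas–Rachford splitting with optimal dependence on the sampling and the confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic, relaxed and preconditioned Douglas–Rachford method of Dong, Bredies and Sun for saddle-point problems with $n$ separable dual blocks. For uniform sampling, their bound on the expected restricted primal-dual gap of the ergodic sequence is $\mathcal O(n^5/K)$. For the same iteration, we prove that the supremum over $K$ of $K$ times the gap has expectation $\mathcal O(n)$. In particular, the rate $\mathcal O(1/K)$ holds almost surely. The result extends to arbitrary sampling. With relaxation parameters balanced against the sampling and tuned to $\delta$, the gap is $\mathcal O(n\log(1/\delta)/K)$ for all $K$ simultaneously with probability $1-\delta$, without bounded domains. A two-dimensional bilinear problem shows that the factors $n$ and $n\log(1/\delta)$ are optimal for the method, and that fixed relaxation parameters can produce power-law tails.

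**Key words.** Douglas–Rachford splitting, saddle-point problems, arbitrary sampling, almost sure rates, high-probability bounds, heavy tails.

**MSCodes.** 65K10, 49K35, 90C15, 90C25.

## 1 Introduction

Douglas–Rachford (DR) splitting finds a zero of the sum of two maximal monotone operators through their resolvents, with no restriction on the step size [10, 17]. For saddle-point problems, one of the resolvents is a linear system. Bredies and Sun [5, 6] showed that a few preconditioned iterations may replace its exact solution. Combettes and Pesquet [8] proved almost sure convergence of random block-coordinate DR methods. Dong, Bredies and Sun [9] combined these ideas with over-relaxation. Their stochastic relaxed preconditioned DR method (SRPDR) solves

$$\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\ \mathcal L(x,y):=\mathcal F(x)+\sum_{i=1}^n\big(\langle\mathcal K_ix,y_i\rangle-\mathcal G_i(y_i)\big).\tag{1.1}$$

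Here $\mathbb X$ and $\mathbb Y=\prod_i\mathbb Y_i$ are real Hilbert spaces, $\mathcal F$ and $\mathcal G_i$ are proper, convex and lower semicontinuous, and $\mathcal K=(\mathcal K_i)_i$ is bounded and linear. We put $\mathcal G(y)=\sum_i\mathcal G_i(y_i)$ and assume that a saddle point exists.

Let $\mathfrak G_K$ be the restricted gap of the $K$-th ergodic iterate, and let $p$ be the smallest probability with which a block is selected. The main rate theorem [9, Theorem 3] states that $\mathbb E\,\mathfrak G_K\le C_{\mathbb B}/K$. For large $K$, the constant $C_{\mathbb B}$ is in general of order $p^{-5}$, through the term $M_K/(2\underline p)$ of that theorem.

Expected gap bounds of order $1/K$, with better dependence on $n$, are known for randomized primal-dual hybrid gradient methods [1, 2, 19]. These methods restrict the step sizes in terms of $\mathcal K$. A bound in expectation for each fixed $K$ does not give the rate $1/K$ along sample paths, and through Markov's inequality it costs a factor $1/\delta$ at confidence $1-\delta$. Sharper concentration results are available for contractive stochastic approximation [7] and for randomized linear solvers [3], but they do not cover (1.1). We know of no pathwise $\mathcal O(1/K)$ gap estimate for a randomized DR method.

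We make three contributions, all concerning the random variable

$$\Gamma:=\sup_{K\ge1}K\,\mathfrak G_K .$$

First, we prove $\mathbb E\,\Gamma=\mathcal O(1/p)$ under the hypotheses of [9, Theorem 3], with arbitrary sampling allowed (Theorem 1). This removes four powers of $1/p$ and gives the almost sure rate. The difficulty is that SRPDR averages outdated dual blocks while the primal variable moves at every step. We resolve it by summing the monotonicity inequalities between all pairs of iterates against a geometric kernel.

Second, for serial sampling and suitable constant relaxation parameters, we prove $\Gamma=\mathcal O(\log(1/\delta)/p)$ with probability $1-\delta$ (Theorem 2). No clipping, projection or repetition is used.

Third, we prove lower bounds that match both orders, even for $\lim_KK\mathfrak G_K$ (Theorem 3).

Section 2 sets up the method and decomposes the gap. Sections 3, 4 and 5 prove the three theorems. Section 6 concludes, and the Appendix contains the proofs of three auxiliary lemmas.

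## 2 Preconditioned DR framework in reduced variables

Equip $\mathbb H=\mathbb X\times\mathbb Y$ with the norm $\|z\|^2=\|x\|^2/\sigma+\|y\|^2/\tau$, where $\sigma,\tau>0$ are the step sizes. Subdifferentials on $\mathbb H$ refer to this norm. Number the blocks of $z$ as $z_0=x$ and $z_i=y_i$, and put

$$f(z)=\sum_{i=0}^nf_i(z_i),\quad f_0=\mathcal F,\quad f_i=\mathcal G_i,\qquad Az=(\sigma\mathcal K^*y,-\tau\mathcal Kx).$$

The operator $A$ is skew-adjoint, and

$$\mathcal H(z',z):=\mathcal L(x',y)-\mathcal L(x,y')=f(z')-f(z)+\langle Az,z'\rangle .$$

As in [9], the preconditioner $N=\operatorname{Diag}[N_1,N_{2,1},\dots,N_{2,n}]\succeq I$ is bounded and self-adjoint. Let $C=(N-I)^{1/2}$. Following the reduction in [4], we represent the DR variables $(z,\bar z)$ by $(Cz,\bar z)$. For $u=(v,\bar z)\in\mathbb H^2$, with blocks $u_i=(v_i,\bar z_i)$, define $t,w,g,s$ as functions of $u$ by

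$$(N+A)t=Cv+\bar z,\qquad g=2t-\bar z-w,\qquad s=(v-Ct,\ t-w),\tag{2.1}$$

together with $w=(I+\partial f)^{-1}(2t-\bar z)$. The operator $N+A$ is coercive, hence invertible, and $g_i\in\partial f_i(w_i)$. Finally, let $Jz=(Cz,z+Az)$, so that $\|Jz\|^2=\langle Nz,z\rangle+\|Az\|^2$.

The first two parts of the next lemma are standard for preconditioned DR [4, 5, 6]. The proof is in the Appendix.

**Lemma 1.** *Let $\Delta$ denote the difference between values at two points of $\mathbb H^2$.*

(i) *$\mathcal H(w,z)\le\langle s,u-s-Jz\rangle$ for all $z\in\operatorname{dom}f$.*

(ii) *$\langle\Delta s,\Delta u\rangle=\|\Delta s\|^2+\langle\Delta g,\Delta w\rangle$, and $\langle\Delta g_i,\Delta w_i\rangle\ge0$ for every $i$.*

(iii) *$\|\Delta w_i\|^2\le\|\Delta u_i-2\Delta s_i\|^2+2\langle\Delta g_i,\Delta w_i\rangle$ for every $i$, and $\|\Delta w\|\le\|\Delta u\|$.*

### 2.1 The SRPDR method with arbitrary sampling

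Let $\mathbb S_0,\mathbb S_1,\dots$ be independent, identically distributed random subsets of $\{1,\dots,n\}$ with $p_i=\mathbb P(i\in\mathbb S_k)>0$. The sampling is *serial* if $|\mathbb S_k|=1$. Let $\xi_i^k$ be the indicator of $i\in\mathbb S_k$. The primal block is always updated, so $\xi_0^k=p_0=1$. Put

$$\Xi_k=\operatorname{Diag}[\xi_i^k],\qquad P=\operatorname{Diag}[p_i],\qquad p=\min_ip_i .$$

We write $\mathbb E^k$ for the expectation given $\mathbb S_0,\dots,\mathbb S_{k-1}$. With $s^k=s(u^k)$, $w^k=w(u^k)$ and $g^k=g(u^k)$, the method is

$$u^{k+1}=u^k-\Theta_k\Xi_ks^k,\qquad \hat z^{k+1}=\hat z^k+\Xi_k(w^k-\hat z^k).\tag{SRPDR}$$

The deterministic operator $\Theta_k$ multiplies $v_i$ by $\rho_{k,i}$ and $\bar z_i$ by $\bar\rho_{k,i}$. All these relaxation parameters lie in $(0,\rho_u]$ for a fixed $\rho_u<2$, and they are nondecreasing in $k$. The starting points are deterministic, with $\hat z^0\in\operatorname{dom}f$. Each iterate therefore takes finitely many values.

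The method of [9] is the case of serial sampling with $\rho_{k,i}=\rho_k$ for all $i$, $\bar\rho_{k,0}=\rho_{k,x}$, and $\bar\rho_{k,i}=\rho_{k,y}$ for $i\ge1$. In its notation, $u^k=(C(x^k,y^k),(\bar x^k,\bar y^k))$, $t(u^k)=(\tilde x_t^{k+1},\tilde y_t^{k+1})$ and $\hat z^k=(x^k_{\rm test},y^k_{\rm test})$.

Let $\mathbb B\subset\operatorname{dom}f$ be bounded and contain a saddle point $z^*=(x^*,y^*)$. Define

$$z_{{\rm test},K}=\frac1K\sum_{k=1}^K\hat z^k,\qquad\mathfrak G_K=\sup_{z\in\mathbb B}\mathcal H(z_{{\rm test},K},z)\ge0 .$$

The average starts at $k=1$, as in the proof of [9, Theorem 3]. The value $x^0_{\rm test}$ is never used, and we set it to $x^*$. The data enter our bounds only through

$$r^2=\|u^0-Jz^*\|^2+\|\hat z^0-z^*\|^2+\mathcal H(\hat z^0,z^*),\qquad R=\sup_{z\in\mathbb B}\|J(z-z^*)\|.$$

**Normalization.** Subtract $Jz^*$ from $u$, subtract $z^*$ from $t,w,\hat z$ and $\mathbb B$, and add $Az^*$ to $g$. Replace $f_i$ by $f_i(z_i^*+\cdot)-f_i(z_i^*)+\langle(Az^*)_i,\cdot\rangle$. This preserves (2.1), the iteration and $\mathcal H$. Since $-Az^*\in\partial f(z^*)$, we may assume in all proofs that $z^*=0$ and $f_i\ge0=f_i(0)$. Then $s,w,g$ vanish at $u=0$. With $e_i^k=\langle g_i^k,w_i^k\rangle$ and $e^k=\sum_ie_i^k$, we have

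$$0\le f_i(w_i^k)\le e_i^k,\qquad\langle s^k,u^k\rangle=\|s^k\|^2+e^k,\qquad r^2=\|u^0\|^2+\|\hat z^0\|^2+f(\hat z^0).\tag{2.2}$$

**Proposition 1.** *On every sample path, $K\mathfrak G_K\le Q^K+R\|Z^K\|+R\|D^K\|$, where*

$$Q^K=\sum_{k<K}\big(e^k+f(\hat z^{k+1})\big),\qquad Z^K=\sum_{k<K}s^k,\qquad D^K=\sum_{k<K}(w^k-\hat z^{k+1}).$$

*Moreover, with $d^k=w^k-\hat z^k$,*

$$D^K=(P^{-1}-I)(\hat z^K-\hat z^0)-\sum_{k<K}(P^{-1}\Xi_k-I)d^k.\tag{2.3}$$

*Proof.* Lemma 1(i) and (2.2) give

$$\begin{aligned}\mathcal H(\hat z^{k+1},z)&=\mathcal H(w^k,z)+f(\hat z^{k+1})-f(w^k)-\langle Az,w^k-\hat z^{k+1}\rangle\\&\le e^k+f(\hat z^{k+1})-\langle s^k,Jz\rangle-\langle Az,w^k-\hat z^{k+1}\rangle .\end{aligned}$$

Sum over $k$, and use the convexity of $\mathcal H(\cdot,z)$ and $\|Az\|\le\|Jz\|\le R$. Identity (2.3), which is also used in [9], follows from $w^k-\hat z^{k+1}=(I-\Xi_k)d^k$ and $\hat z^{k+1}-\hat z^k=\Xi_kd^k$. ∎

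## 3 Almost sure sublinear convergence of SRPDR for the restricted primal-dual gap

In this section we make the following assumption, which holds in [9].

**(A)** All relaxation parameters are at least $\rho_l>0$, and $\rho_{k,i}$ and $\bar\rho_{k,i}$ do not depend on $i$ for $i\ge1$.

The symbol $\lesssim$ hides constants that depend only on $\rho_l$ and $\rho_u$. Put

$$W_k=\Theta_k^{-1}P^{-1},\quad V_k=\|u^k\|_{W_k}^2,\quad\epsilon_k=\|\Theta_k^{-1}-\Theta_{k+1}^{-1}\|,\quad\eta^k=(P^{-1}\Xi_k-I)s^k .$$

Then $W_{k+1}\preceq W_k$ and $\sum_k\epsilon_k\le4/\rho_l$. Furthermore,

$$s^k=W_k(u^k-u^{k+1})-\eta^k,\qquad\mathbb E^k\eta^k=0.\tag{3.1}$$

We start from the weighted Fejér property of [8, 9].

**Lemma 2.** *Let $\tilde u^k$ be a second adapted sequence that follows the recursion for $u^k$, with the same $\Xi_k$, from some index on. From that index on, $\|u^k-\tilde u^k\|^2_{W_k}$ is a supermartingale. Moreover,*

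$$\mathbb E^kV_{k+1}\le V_k-2e^k-(2-\rho_u)\|s^k\|^2.\tag{3.2}$$

*These two statements do not need (A). Under (A),*

$$\sum_k\mathbb E(e^k+\|s^k\|^2)\lesssim\frac{r^2}p,\qquad\sup_k\mathbb E\|u^k\|^2_{P^{-1}}\lesssim\frac{r^2}p,\qquad\mathbb E\sup_k\|u^k\|_{P^{-1}}\lesssim\frac r{\sqrt p}.\tag{3.3}$$

*Proof.* Expanding the square gives

$$\mathbb E^k\|\Delta u^{k+1}\|_{W_k}^2=\|\Delta u^k\|^2_{W_k}-2\langle\Delta s^k,\Delta u^k\rangle+\|\Delta s^k\|^2_{\Theta_k}.$$

Lemma 1(ii) yields the supermartingale property, and (3.2) is the case $\tilde u^k=0$. Since $V_0\lesssim r^2/p$, the first two bounds in (3.3) follow. Ville's inequality for nonnegative supermartingales gives $\mathbb P(\sup_kV_k>\lambda^2)\le V_0/\lambda^2$. Integration gives $\mathbb E\sup_k\sqrt{V_k}\le2\sqrt{V_0}$. ∎

For $k<0$ we set $u^k=0$, so that $s^k$, $w^k$ and $g^k$ vanish as well. The next lemma is the key estimate. Weighting monotonicity inequalities by a convolution kernel is in the spirit of the multipliers of Zames and Falb [20].

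**Lemma 3.** *With $\pi=p/2$ and $q=1-\pi$,*

$$\sum_{k\ge0}\sum_{m\ge1}q^m\,\mathbb E\langle g^k-g^{k-m},w^k-w^{k-m}\rangle\lesssim r^2/p^2 .$$

*Proof.* Fix $T$, and let $\mathbb I=\{0,\dots,T-1\}$ and $\kappa_m=q^{|m|}$. Then $\sum_{m\in\mathbb Z}\kappa_m=(1+q)/\pi\le4/p$. Consider the two-sided sequence that equals $u^k$ on $\mathbb I$ and $0$ elsewhere. Apply Lemma 1(ii) to each pair $j<k$ of its terms, with weight $\kappa_{k-j}$. All summands are nonnegative. Hence the part of our sum with $k<T$ is at most

$$\frac{1+q}\pi\sum_{k\in\mathbb I}\mathbb E\langle s^k,u^k\rangle-\sum_{j,k\in\mathbb I}\kappa_{k-j}\,\mathbb E\langle s^k,u^j\rangle .$$

The first term is $\lesssim r^2/p^2$ by (2.2) and (3.3). We insert (3.1) into the double sum and bound the two resulting parts from below.

*The noise.* For $j\le k$ we have $\mathbb E\langle\eta^k,u^j\rangle=0$. For $j>k$, let $\tilde u$ be the trajectory that skips step $k$, so that $\tilde u^{k+1}=u^k$. The pair $(s^k,\tilde u^j)$ is independent of $\Xi_k$, and hence $\mathbb E\langle\eta^k,\tilde u^j\rangle=0$. By Lemma 2,

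$$\mathbb E\|u^j-\tilde u^j\|^2_{W_j}\le\mathbb E\|u^{k+1}-u^k\|^2_{W_k}\le2\,\mathbb E\|s^k\|^2 .$$

Also $\mathbb E\|\eta^k\|^2_{W_j^{-1}}\le2\,\mathbb E\|s^k\|^2$. The Cauchy–Schwarz inequality gives $|\mathbb E\langle\eta^k,u^j\rangle|\le2\,\mathbb E\|s^k\|^2$. The total contribution of the noise is therefore $\lesssim r^2/p^2$ in absolute value.

*The differences.* Summation by parts gives, for each $j$,

$$\begin{aligned}\sum_{k\in\mathbb I}\kappa_{k-j}W_k(u^k-u^{k+1})={}&\sum_{k\in\mathbb I}(\kappa_{k-j}-\kappa_{k-1-j})W_ku^k+\kappa_{-1-j}W_0u^0\\&-\kappa_{T-1-j}W_Tu^T+\sum_{k=1}^T\kappa_{k-1-j}(W_k-W_{k-1})u^k.\end{aligned}$$

Take the inner product with $u^j$ and sum over $j\in\mathbb I$. By (3.3) and $\sum_k\epsilon_k\lesssim1$, the last three terms contribute $\lesssim r^2/p^2$ in expected absolute value. In the first term, group the indices $(j,k)$ and $(k,j)$. It then equals

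$$\pi\sum_kV_k-\pi^2\sum_{j<k}q^{k-j-1}\langle W_ku^k,u^j\rangle+\pi\sum_{j<k}q^{k-j}\langle(W_j-W_k)u^j,u^k\rangle,$$

with all indices in $\mathbb I$. Since $W_k\preceq W_j$ for $j<k$, we have $\langle W_ku^k,u^j\rangle\le(V_k+V_j)/2$. The first two terms together are thus nonnegative. The expected absolute value of the third is

$$\lesssim\frac{r^2}p\,\pi\sum_{m\ge1}q^m\sum_{j\ge0}(\epsilon_j+\dots+\epsilon_{j+m-1})\lesssim\frac{r^2}p\,\pi\sum_{m\ge1}mq^m\lesssim\frac{r^2}{p^2}.$$

Letting $T\to\infty$ completes the proof. ∎

We can now estimate the error caused by outdated blocks.

**Lemma 4.** $\sum_k\mathbb E\|d^k\|^2_{P^{-1}}\lesssim r^2/p^2$.

*Proof.* Fix $i$. The time of the last update of block $i$ is correlated with the trajectory, so we compare $\hat z_i^k$ with a moving average instead. Let

$$b^0=0,\qquad c^k=w_i^k-b^k,\qquad b^{k+1}=b^k+p_ic^k,\qquad a^k=\hat z_i^k-b^k .$$

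Then $a^{k+1}=(1-p_i)c^k$ if $\xi_i^k=1$, and $a^{k+1}=a^k-p_ic^k$ otherwise. Hence

$$\mathbb E^k\|a^{k+1}\|^2=(1-p_i)\big(\|a^k\|^2-2p_i\langle a^k,c^k\rangle+p_i\|c^k\|^2\big)\le(1-\tfrac{p_i}2)\|a^k\|^2+3p_i\|c^k\|^2 .$$

Since $d_i^k=c^k-a^k$, summation gives

$$\sum_k\mathbb E\|d_i^k\|^2\lesssim\|\hat z_i^0\|^2/p_i+\sum_k\mathbb E\|c^k\|^2.\tag{3.4}$$

Let $\gamma_m=p_i(1-p_i)^{m-1}$ for $m\ge1$. These weights sum to one, and $c^k=\sum_m\gamma_m(w_i^k-w_i^{k-m})$. Jensen's inequality and Lemma 1(iii) yield

$$\|c^k\|^2\le\sum_m\gamma_m\Big(2\|u_i^k-u_i^{k-m}\|^2+8\|s_i^k-s_i^{k-m}\|^2+2\langle g_i^k-g_i^{k-m},w_i^k-w_i^{k-m}\rangle\Big).$$

For the first term, write

$$u_i^k-u_i^{k-m}=\mathbf 1_{k<m}\,u_i^0-\sum_{l=\max(k-m,0)}^{k-1}\big(p_i+(\xi_i^l-p_i)\big)(\Theta_ls^l)_i .$$

Use the Cauchy–Schwarz inequality for the part with $p_i$, and orthogonality of martingale differences for the part with $\xi_i^l-p_i$. Each $l$ occurs for $m$ values of $k$, so

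$$\sum_{k\ge0}\mathbb E\|u_i^k-u_i^{k-m}\|^2\lesssim m\|u_i^0\|^2+(m^2p_i^2+mp_i)\sum_l\mathbb E\|s_i^l\|^2 .$$

We have $\sum_m m\gamma_m=1/p_i$, $\sum_m m^2\gamma_m\le2/p_i^2$ and $\gamma_m\le2p_iq^m$. Therefore (3.4) gives

$$\frac1{p_i}\sum_k\mathbb E\|d_i^k\|^2\lesssim\frac{\|\hat z_i^0\|^2+\|u_i^0\|^2}{p^2}+\frac1p\sum_k\mathbb E\|s_i^k\|^2+\sum_{k,m}q^m\,\mathbb E\langle g_i^k-g_i^{k-m},w_i^k-w_i^{k-m}\rangle .$$

Sum over $i$, and apply (3.3) and Lemma 3. ∎

**Theorem 1.** *Assume (A), with any sampling, step sizes and preconditioner as in Section 2. There is a constant $c_1$, depending only on $\rho_l$ and $\rho_u$, such that*

$$\mathbb E\Big[\sup_{K\ge1}K\,\mathfrak G_K\Big]\le c_1\,\frac{r^2+rR}p .$$

*In particular, $\mathfrak G_K=\mathcal O(1/K)$ almost surely.*

*Proof.* We treat the three terms of Proposition 1 in turn.

First, $\mathbb Ef_i(\hat z_i^{k+1})=p_i\mathbb Ef_i(w_i^k)+(1-p_i)\mathbb Ef_i(\hat z_i^k)$. Hence $\sum_k\mathbb Ef_i(\hat z_i^k)\le f_i(\hat z_i^0)/p_i+\sum_k\mathbb Ee_i^k$. Since $Q^K$ is nondecreasing, (3.3) gives $\mathbb E\sup_KQ^K\lesssim r^2/p$.

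Second, (3.1) gives

$$Z^K=W_0u^0-W_Ku^K+\sum_{k<K}(W_{k+1}-W_k)u^{k+1}-\sum_{k<K}\eta^k.\tag{3.5}$$

The first three terms have norm $\lesssim p^{-1/2}\sup_k\|u^k\|_{P^{-1}}$. The last is a martingale with $\sum_k\mathbb E\|\eta^k\|^2\le p^{-1}\sum_k\mathbb E\|s^k\|^2$. By (3.3) and Doob's $L^2$ inequality, $\mathbb E\sup_K\|Z^K\|\lesssim r/p$.

Third, consider (2.3). By Lemma 4 and Doob's inequality, the norm of its martingale term has expected supremum $\lesssim r/p$. For the boundary term, let $j<K$ be the last step at which block $i$ was updated, if there is one. Then

$$\hat z_i^K=w_i^j,\qquad u_i^j-2s_i^j=u_i^K-\big((2I-\Theta_j)s^j\big)_i .$$

Lemma 1(iii), applied to $u^j$ and $0$, gives $\|\hat z_i^K\|^2\le2\|u_i^K\|^2+8\|s_i^j\|^2+2e_i^j$. Consequently,

$$\sup_K\|\hat z^K\|^2_{P^{-1}}\le\|\hat z^0\|^2_{P^{-1}}+2\sup_K\|u^K\|^2_{P^{-1}}+\sum_{k,i}\frac{\xi_i^k}{p_i}\big(8\|s_i^k\|^2+2e_i^k\big).$$

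Taking square roots and using (3.3), we obtain $\mathbb E\sup_K\|\hat z^K\|_{P^{-1}}\lesssim r/\sqrt p$. Thus $\mathbb E\sup_K\|D^K\|\lesssim r/p$. ∎

The same improvement carries over to the primal error estimate [9, Theorem 4], and its range condition on $\bar x^0$ is not needed.

**Corollary 1.** *Assume (A), let $\mathcal G^*$ be Lipschitz continuous, and put $\mathcal P=\mathcal F+\mathcal G^*\circ\mathcal K$. With $R$ computed for $\mathbb B=\{x^*\}\times\operatorname{dom}\mathcal G$,*

$$\mathbb E\sup_KK\big(\mathcal P(x_{{\rm test},K})-\mathcal P(x^*)\big)\le c_1(r^2+rR)/p .$$

*Proof.* The set $\operatorname{dom}\mathcal G$ is bounded because $\mathcal G^*$ is Lipschitz continuous. Moreover, $\mathfrak G_K=\mathcal P(x_{{\rm test},K})-\mathcal L(x^*,y_{{\rm test},K})\ge\mathcal P(x_{{\rm test},K})-\mathcal P(x^*)$. ∎

Table 1 compares the estimates for uniform serial sampling. Its last row is the subject of the next section.

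**Table 1.** Bounds on $\mathfrak G_K$ for $p=1/n$.

| Type of estimate | Obtained from [9, Theorem 3] | This paper |
|---|---|---|
| In expectation | $n^5/K$ | $n/K$ |
| Almost surely of order $1/K$ | no | yes |
| With probability $1-\delta$ | $n^5/(\delta K)$ for one $K$ | $n/(\delta K)$ for all $K$ |
| The same, with tuned relaxation | no gain in $\delta$ | $n\log(1/\delta)/K$ for all $K$ |

## 4 High-probability convergence of SRPDR with balanced relaxation

We replace (A) by the following assumption.

**(B)** The sampling is serial, and $\Theta_k=\rho pP^{-1}$ for a constant $\rho\in(0,\rho_u]$.

All blocks then have the same mean relaxation $\rho p$. For uniform sampling and the usual choice $N_2=I$, this is the method of [9] with $\rho_k=\rho_{k,x}=\rho/n$ and $\rho_{k,y}=\rho$. Indeed, the dual blocks of $v$ vanish in that case.

The operator $\Lambda_k=\Theta_k\Xi_k$ satisfies

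$$0\preceq\Lambda_k\preceq\rho I,\qquad\mathbb E\Lambda_k=\rho pI,\qquad\mathbb E\Lambda_k^2\preceq\rho^2pI.\tag{4.1}$$

In this section, $\lesssim$ hides constants that depend only on $\rho_u$. We need two lemmas, both proved in the Appendix. The first extends the Fejér property to a power larger than two.

**Lemma 5.** *Let $\rho\in(0,2)$, $\nu=1+2/\rho$ and $\langle s,u\rangle\ge\|s\|^2$. If $\Lambda$ multiplies each block by a number in $[0,\rho]$, then*

$$\|u-\Lambda s\|^\nu\le\|u\|^\nu-\nu\|u\|^{\nu-2}\langle\Lambda s,u-s\rangle .$$

Part (i) of the second lemma is a form of the inequalities of Freedman [11] and Pinelis [18].

**Lemma 6.** *Let $b,L>0$. Each of the following conclusions holds for all $K$ simultaneously with probability at least $1-2e^{-L}$.*

(i) *If $\chi^k$ are Hilbert-space-valued martingale differences with $\mathbb E^k\chi^k=0$ and $\|\chi^k\|\le b$, then*

$$\Big\|\sum_{k<K}\chi^k\Big\|\le\frac1b\sum_{k<K}\mathbb E^k\|\chi^k\|^2+bL .$$

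(ii) *Let $\Phi_k,\alpha_k,\beta_k\ge0$ be adapted. Suppose that $\phi_k=\Phi_{k+1}-\Phi_k$ satisfies $|\phi_k|\le b$, $\mathbb E^k\phi_k\le\beta_k-\alpha_k$ and $\mathbb E^k\phi_k^2\le b(\alpha_k+\beta_k)$. Then*

$$\Phi_K+\frac12\sum_{k<K}\alpha_k\le\Phi_0+\frac32\sum_{k<K}\beta_k+2bL .$$

The proof below confines the iterates to a ball and then applies martingale inequalities. This strategy is familiar from clipped stochastic methods [12]. Here Lemma 5 provides the confinement.

**Theorem 2.** *Assume (B). Let $\delta\in(0,1)$ and $r_\delta=r\,(2/\delta)^{\rho/(2+\rho)}$. There is a constant $c_2$, depending only on $\rho_u$, such that with probability at least $1-\delta$,*

$$\sup_{K\ge1}K\,\mathfrak G_K\le\frac{c_2}p\Big(\frac1\rho+\log\frac2\delta\Big)(r_\delta^2+r_\delta R).\tag{4.2}$$

*In particular, there is an absolute constant $c_2'$ such that for $\rho=1/\log(2/\delta)$, with probability at least $1-\delta$,*

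$$\mathfrak G_K\le c_2'\,\frac{(r^2+rR)\log(2/\delta)}{pK}\qquad\text{for all }K\ge1.\tag{4.3}$$

*Proof.* The case $r=0$ is trivial, so let $r>0$. By Lemma 5, (4.1) and (2.2), $\|u^k\|^\nu$ is a supermartingale. Let $T$ be the first $k$ with $\|u^k\|>r_\delta$. Ville's inequality gives $\mathbb P(T<\infty)\le\delta/2$.

For $k<T$, Lemma 1 and (2.2) give $\|s^k\|,\|w^k\|\le r_\delta$ and $e^k\le r_\delta^2$. Hence $\|\hat z_i^k\|\le r_\delta$ and $f_i(\hat z_i^k)\le r_\delta^2$ for all $i$ and all $k\le T$.

Put $L=\log(24/\delta)$ and $\ell=1/\rho+L$. We apply Lemma 6 six times to processes stopped at $T$, so its hypotheses need only be checked for $k<T$. We state the conclusions on the event that $T=\infty$ and all six applications succeed. This event has probability at least $1-\delta$. In Steps 1–4 we use part (ii), with $b$ a sufficiently large constant multiple of $r_\delta^2$.

*Step 1: residuals.* Take $\Phi_k=\|u^k\|^2/\rho$, $\alpha_k=p(2e^k+(2-\rho_u)\|s^k\|^2)$ and $\beta_k=0$. The drift condition follows from (4.1) and (2.2). Moreover, $|\phi_k|\le4r_\delta\|\Lambda_ks^k\|/\rho\le4r_\delta^2$ and $\mathbb E^k\phi_k^2\le16r_\delta^2p\|s^k\|^2$. Thus

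$$p\sum_k(e^k+\|s^k\|^2)\lesssim r_\delta^2\ell.\tag{4.4}$$

*Step 2: function values.* Take $\Phi_k=\sum_i(p/p_i)f_i(\hat z_i^k)$, $\alpha_k=pf(\hat z^k)$ and $\beta_k=pf(w^k)\le pe^k$. Only two blocks are updated at each step, so $|\phi_k|\le2r_\delta^2$. Also $\mathbb E^k\phi_k=\beta_k-\alpha_k$ and $\mathbb E^k|\phi_k|\le\alpha_k+\beta_k$. Together with (4.4), this gives

$$p\sup_KQ^K\lesssim r_\delta^2\ell.\tag{4.5}$$

*Step 3: a slowly moving reference point.* Let $\tilde u^0=u^0$, $c^k=u^k-\tilde u^k$ and $\tilde u^{k+1}=\tilde u^k+pc^k$. By convexity, $\|\tilde u^k\|\le r_\delta$ for $k\le T$. Hence $\|c^k\|\le2r_\delta$ for $k<T$. Since $c^{k+1}=(1-p)c^k-\Lambda_ks^k$, the choice $\Phi_k=\|c^k\|^2$ satisfies

$$\mathbb E^k\phi_k\le-\tfrac p2\|c^k\|^2+12p\|s^k\|^2,\qquad|\phi_k|\le8r_\delta\big(p\|c^k\|+\|\Lambda_ks^k\|\big).$$

By (4.1), the hypotheses hold with $\alpha_k=\frac p2\|c^k\|^2$ and $\beta_k=12p\|s^k\|^2$. Therefore $p\sum_k\|c^k\|^2\lesssim r_\delta^2\ell$.

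*Step 4: outdated blocks.* Let $\tilde w^k=w(\tilde u^k)$. Lemma 1(iii) gives

$$\|\tilde w^k\|\le r_\delta,\qquad\|w^k-\tilde w^k\|\le\|c^k\|,\qquad\|\tilde w^{k+1}-\tilde w^k\|\le p\|c^k\| .$$

Write $|a|^2=\sum_i(p/p_i)\|a_i\|^2\le\|a\|^2$. Put $a^k=\hat z^k-\tilde w^k$, $a'=\hat z^{k+1}-\tilde w^k$ and $\Phi_k=|a^k|^2$. Then $\phi_k=\phi'+\phi''$, where

$$\phi'=|a'|^2-|a^k|^2=\sum_i\xi_i^k\frac p{p_i}\big(\|w_i^k-\tilde w_i^k\|^2-\|a_i^k\|^2\big),\qquad\phi''=|a^{k+1}|^2-|a'|^2 .$$

The first part satisfies

$$|\phi'|\le8r_\delta^2,\qquad\mathbb E^k\phi'\le p\|c^k\|^2-p\|a^k\|^2,\qquad\mathbb E^k|\phi'|\le p\|c^k\|^2+p\|a^k\|^2 .$$

The second part satisfies $|\phi''|\le2p|a'|\,\|c^k\|+p^2\|c^k\|^2$. Serial sampling implies $p\le1/n$, so $|a'|^2\le4(n+1)r_\delta^2\le8r_\delta^2/p$. Hence $|\phi''|\lesssim\sqrt p\,r_\delta\|c^k\|$. Young's inequality and $\mathbb E^k|a'|^2\le\|a^k\|^2+\|c^k\|^2$ also give

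$$\mathbb E^k|\phi''|\le\tfrac p2\|a^k\|^2+4p\|c^k\|^2 .$$

The hypotheses thus hold with $\alpha_k=\frac p2\|a^k\|^2$ and $\beta_k=5p\|c^k\|^2$. Since $\Phi_0\le4r_\delta^2$ and $d^k=(w^k-\tilde w^k)-a^k$, we obtain

$$\sup_K|\hat z^K|^2+p\sum_k\|d^k\|^2\lesssim r_\delta^2\ell.\tag{4.6}$$

*Step 5: the vector sums.* By (3.1) and (2.3),

$$pZ^K=\frac{u^0-u^K}\rho-\sum_{k<K}p(P^{-1}\Xi_k-I)s^k,$$

$$pD^K=p(P^{-1}-I)(\hat z^K-\hat z^0)-\sum_{k<K}p(P^{-1}\Xi_k-I)d^k .$$

In both sums the martingale differences have norm at most $6r_\delta$. For the second sum, this follows from $\|\Xi_kd^k\|\le2\sqrt2\,r_\delta$ and $p\|d^k\|\le2p\sqrt{n+1}\,r_\delta\le2\sqrt2\,r_\delta$. The conditional second moments are at most $p\|s^k\|^2$ and $p\|d^k\|^2$, respectively. The boundary terms have norm at most $2r_\delta/\rho$ and $|\hat z^K|+r$. Lemma 6(i), (4.4) and (4.6) now give

$$p\sup_K\big(\|Z^K\|+\|D^K\|\big)\lesssim r_\delta\ell .$$

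With (4.5) and Proposition 1, this proves (4.2). For $\rho=1/\log(2/\delta)$ we may take $\rho_u=3/2$, and $r_\delta\le\sqrt e\,r$. This proves (4.3). ∎

## 5 Lower bounds for a bilinear problem

Random linear recursions are known to generate power laws [15]. This effect has been studied for stochastic gradient methods [13, 14], and heavy tails also occur for averaged stochastic approximation with multiplicative noise [16]. We need explicit dependence on $\rho$ and $p$, so we argue directly.

Take any sampling with $p=p_1\le1/2$. Let the relaxation parameters be constant, equal to $\rho_x$ for $\bar x$ and to $\rho$ for $\bar y_1$, with $\rho_x\ge\rho p$. This includes the common choice $\rho_x=\rho$ and the balanced choice (B).

**Theorem 3.** *There are an absolute constant $c_3>0$ and a number $\delta_0>0$, depending only on $\rho_u$, with the following property. For all parameters as above, there is an instance of (1.1) with $r=1$ and $R\le2$ for which $\Gamma_\infty=\lim_KK\mathfrak G_K$ exists almost surely and*

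$$\mathbb E\,\Gamma_\infty\ge\frac1{\rho p},\qquad\mathbb P\Big(\Gamma_\infty\ge\frac{\delta^{-c_3\rho}}{8\rho p}\Big)\ge\delta\quad\text{for all }0<\delta\le\delta_0 .$$

*In particular, whatever the value of $\rho$, we have $\Gamma_\infty\ge c_3\log(1/\delta)/(8p)$ with probability at least $\delta$.*

*Proof.* Put $h=\rho p\le1$, $\mu=10^{-5}$ and $\omega=\mu h/\rho_x\le\mu$. Define $\varepsilon>0$ by $\varepsilon^2/(1+\varepsilon^2)=\omega$. Take scalar blocks and

$$\mathcal L(x,y)=\varepsilon xy_1,\qquad\sigma=\tau=1,\qquad N=I,\qquad\mathbb B=\{0\}\times[-1,1]\times\{0\}^{n-1}.$$

Start from $\bar y_1^0=1$, with all other variables zero. Then $r=1$ and $R^2=1+\varepsilon^2$, and the blocks $i\ge2$ remain zero.

Since $C=0$, we identify $s$ with its second component. As $f=0$, we have $s=At=A(I+A)^{-1}\bar z$. In the variables $X_k=\varepsilon\bar x^k$ and $Y_k=\bar y_1^k$, the iteration reads

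$$X_{k+1}=X_k-\mu h(X_k+Y_k),\qquad Y_{k+1}=Y_k-\rho\xi_1^k\zeta_k,\qquad\zeta_k:=s_1^k=\omega Y_k-(1-\omega)X_k .$$

*The limit.* Define the martingale $M_K=1-\rho\sum_{k<K}(\xi_1^k-p)\zeta_k$. From $Aw=s-As$ we get $-\varepsilon w_0^k=\zeta_k+\varepsilon s_0^k$. Therefore

$$K\mathfrak G_K=\Big|\varepsilon\sum_{k<K}w_0^k\Big|=\Big|\frac{M_K-Y_K}h-\frac{X_K}{\rho_x}\Big| .$$

By (3.2), $s^k\to0$ almost surely. Since $A(I+A)^{-1}$ is invertible on the first two blocks, $(X_k,Y_k)\to0$. Also by (3.2), $M_K$ converges almost surely and in $L^2$, and

$$\mathbb E^k(M_\infty-M_k)^2\le\frac{\rho hV_k}{2-\rho_u}\le\frac{2(X_k^2/\mu+Y_k^2)}{2-\rho_u}.$$

Thus $\Gamma_\infty=|M_\infty|/h$, and $\mathbb EM_\infty=1$ proves the first claim. By Cantelli's inequality, there is $c_0\in(0,1)$, depending only on $\rho_u$, such that

$$\mathbb P\big(|M_\infty|\ge|Y_k|/2\ \big|\ \mathbb S_0,\dots,\mathbb S_{k-1}\big)\ge c_0\quad\text{whenever }|X_k|\le2|Y_k|\text{ and }|M_k|\ge|Y_k|>0.\tag{5.1}$$

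*An expanding cycle.* Suppose that $|X|\le|Y|$ and $Y\ne0$ at some time. By linearity we may take $Y=1$.

In the first phase, block 1 is not selected for $m_1=\lceil5/(\mu h)\rceil$ steps. This has probability at least $e^{-2pm_1}\ge e^{-12/(\mu\rho)}$. Each such step multiplies $X+Y$ by $1-\mu h$. Afterwards $Y=1$ and $|X+1|\le2e^{-5}<0.02$.

The second phase lasts $m_2=\lceil16/h\rceil$ steps. The sum of $\rho\xi_1^k$ over this phase has mean in $[16,17]$ and variance at most $34$. By Chebyshev's inequality, it lies in $[7,26]$ with probability at least $1/2$. On this event, the bounds $|X+1|\le0.1$ and $|Y|\le40$ persist throughout the phase by induction. Indeed, they imply $\zeta\in[0.8,1.2]$. Hence $Y$ stays in $[-31,1]$, and $X$ moves by at most $17\cdot42\,\mu<0.01$ in total. At the end, $Y\le1-7\cdot0.8<-4$.

A cycle therefore multiplies $|Y|$ by at least $4$ and restores $|X|\le|Y|$. Its conditional probability is at least $e^{-a/\rho}$, where $a=13/\mu$.

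*The tail.* After $j\ge1$ cycles from time zero, $|Y|\ge4^j$. Suppose that block 1 is then not selected for $2m_1$ further steps. During the last $m_1$ of them, $Y$ is constant, $|X+Y|\le0.02|Y|$ and $\zeta/Y\ge0.8$. So $M$ changes by at least $0.8hm_1|Y|\ge2|Y|$. The conditions of (5.1) therefore hold at the beginning or at the end of these $m_1$ steps. Applying (5.1) at the first such time gives

$$\mathbb P\big(|M_\infty|\ge4^j/2\big)\ge c_0\,e^{-(j+2)a/\rho}\ge c_0\,e^{-3aj/\rho}.$$

The final bound also holds for $j=0$, by (5.1) at $k=0$.

For $\delta\le\delta_0:=c_0^2$, put $c_3=1/(6a)$ and $j=\lfloor c_3\rho\log(1/\delta)\rfloor$. The probability is then at least $c_0\sqrt\delta\ge\delta$, and $4^j/2\ge\delta^{-c_3\rho}/8$. The last statement follows from $\delta^{-c_3\rho}\ge c_3\rho\log(1/\delta)$. ∎

**Remark 1.** Theorem 3 shows that the factor $1/p$ in Theorem 1 cannot be reduced, and that the almost sure rate of $\mathfrak G_K$ cannot be improved to $o(1/K)$. It also shows that no constant relaxation with $\rho_x\ge\rho p$ improves the order of (4.3). For fixed $\rho$, a power of $1/\delta$ with exponent proportional to $\rho$, as in (4.2), is unavoidable.

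## 6 Conclusion

SRPDR attains the gap rate $\mathcal O(1/K)$ almost surely, and the expectation of the pathwise constant has the optimal order $1/p$. With balanced and tuned relaxation, confidence $1-\delta$ costs exactly a factor of order $\log(1/\delta)$. These optimality statements concern SRPDR and its ergodic sequence, not all algorithms for (1.1).

Two questions remain open. The exponents of $\delta$ in Theorems 2 and 3 agree only up to a constant factor. For unbalanced relaxation or non-serial sampling, our only confidence bound is the factor $1/\delta$ that follows from Theorem 1.

## 7 Appendix

*Proof of Lemma 1.* Let $(u,t,w,g,s)$ be any tuple satisfying the linear relations (2.1), and write $s=(s',\bar s)$. Since $N=I+C^2$, these relations imply

$$u-s=(Ct,\ t-g),\qquad g=\bar s+Cs'-At,\qquad w-g=\bar z-2\bar s .$$

Using $w=t-\bar s$ and $\langle At,t\rangle=0$, we obtain

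$$\langle g,w\rangle=\langle s',Ct\rangle+\langle\bar s,t-g\rangle=\langle s,u-s\rangle.\tag{7.1}$$

Differences of such tuples again satisfy (2.1). This proves the identity in (ii). The inequality in (ii) is the monotonicity of $\partial f_i$.

The tuple $(Jz,z,z,-Az,0)$ also satisfies (2.1). Subtracting it, and using the subgradient inequality and (7.1), gives

$$\mathcal H(w,z)\le\langle g+Az,w-z\rangle=\langle s,u-s-Jz\rangle,$$

which is (i).

Finally, $\|\Delta w_i\|^2\le\|\Delta w_i-\Delta g_i\|^2+2\langle\Delta g_i,\Delta w_i\rangle$, and $\Delta w_i-\Delta g_i$ is the second component of $\Delta u_i-2\Delta s_i$. This gives the first claim of (iii). The second follows by summing over $i$, because (ii) gives $\|\Delta u-2\Delta s\|^2=\|\Delta u\|^2-4\langle\Delta g,\Delta w\rangle$. ∎

*Proof of Lemma 5.* The left side is convex in $\Lambda$ and the right side is affine. It therefore suffices to treat $\Lambda=\rho\Pi$ with an orthogonal projection $\Pi$. The case $u=0$ is trivial, so let $\|u\|=1$. Put

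$$\alpha=\frac\rho2,\qquad a=\|\Pi u\|,\qquad b=\|\Pi(u-2s)\|,\qquad x=\frac{1+\alpha}2(b^2-a^2),\qquad\theta=\frac2\nu=\frac{2\alpha}{1+\alpha}.$$

The hypothesis gives $a,b\in[0,1]$, and the right side of the claim equals $1+x$. Moreover, $\|u-\rho\Pi s\|^2\le1-a^2+((1-\alpha)a+\alpha b)^2$. It thus suffices to show

$$1+\alpha(b^2-a^2)-\alpha(1-\alpha)(b-a)^2\le(1+x)^\theta.\tag{7.2}$$

If $b\ge a$, then $x\ge0$, and Taylor's formula gives

$$(1+x)^\theta\ge1+\theta x-\tfrac12\theta(1-\theta)x^2=1+\alpha(b^2-a^2)-\tfrac14\alpha(1-\alpha)(b^2-a^2)^2 .$$

Since $a+b\le2$, (7.2) follows.

If $b<a$, replace $(a,b)$ by $(1,\sqrt{1-a^2+b^2})$. This preserves $b^2-a^2$ and does not increase $a-b$. So we may assume $a=1$ and $b=1+d$ with $d\in[-1,0]$. Then (7.2) reads

$$(1+\alpha d)^\nu\le1+\nu\alpha(d+d^2/2).$$

This follows from Taylor's formula, because $\nu>2$, $d\le0$ and $(\nu-1)\alpha=1$. ∎

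*Proof of Lemma 6.* For (i), scale so that $b=1$. The smooth function $\psi(x)=\cosh\|x\|$ satisfies $\nabla^2\psi(x)\preceq\psi(x)I$ and $\psi(x+y)\le e^{\|y\|}\psi(x)$. We have $\int_0^1(1-t)e^t\,dt<1$. Hence, for $x$ known at step $k$, Taylor's formula gives

$$\mathbb E^k\psi(x+\chi^k)\le\psi(x)\big(1+\mathbb E^k\|\chi^k\|^2\big).$$

Thus $\psi(\sum_{k<K}\chi^k)\exp(-\sum_{k<K}\mathbb E^k\|\chi^k\|^2)$ is a nonnegative supermartingale starting at $1$. If the conclusion fails, this supermartingale exceeds $e^L/2$. Ville's inequality proves (i).

For (ii), apply (i) to $\chi^k=\phi_k-\mathbb E^k\phi_k$ with the bound $2b$. This gives

$$\Phi_K-\Phi_0\le\sum_{k<K}(\beta_k-\alpha_k)+\frac12\sum_{k<K}(\alpha_k+\beta_k)+2bL,$$

which is the claim. ∎
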